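\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\textbf{Stop or Skip: A Short Proof of Optimal Content Selection\\ under User Disengagement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An app that shows lucrative but unpleasant content earns more today and sees its user less often tomorrow. Calvano, Haghtalab, Vitercik, and Zhao modeled this tension and proved that, when content is linear and demand is a step function with $k$ breakpoints, a dynamic program finds an exactly optimal policy in $O(k^2)$ time.

We give a short, self-contained proof of their theorem. It rests on one identity: the payoff of a sequence of user states is a weighted average of the payoff from \emph{stopping} at any chosen state and the payoff from \emph{skipping} it. Hence a shortest good sequence never turns around, and a lowest one among these has the form that the dynamic program searches over. The proof needs no Bellman fixed point, no tie-breaking rule, and no prior knowledge that an optimal policy exists.
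\end{abstract}

\section{Introduction}

The content that a platform serves affects both what it earns and whether its user comes back. In the model of Calvano, Haghtalab, Vitercik, and Zhao~\cite{CHVZ}, each piece of content yields revenue and shifts the user's accumulated satisfaction. Satisfaction sets the probability of the next visit, and that probability is reduced by \emph{friction} once the user has left. The app therefore faces a stochastic control problem with an infinite horizon, a continuum of states and actions, and a discontinuous objective.

The main algorithmic result of~\cite{CHVZ}, their Theorem~3.3, is that in the linear setting this problem can be solved exactly in $O(k^2)$ time. The algorithm is short, but its justification is long. It constructs an equivalent Markov decision process and obtains an optimal stationary policy from a fixed point. It then shows that each state has finitely many optimal actions, breaks ties among them, and proves that the resulting trajectories cannot cross. From this it deduces that they are monotone and classifies their limits. This suggests a question:
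\begin{quote}
\emph{Can the shape of an optimal policy be read directly from the objective?}
\end{quote}
We show that it can, and make the following contributions.

\paragraph{A direct proof of the structure of optimal policies.}
Summation by parts expresses the payoff as an average of one function over the states visited. Two ways of improving a trajectory follow at once: lower its states without changing their demand, and either stop at a state or skip it (Lemma~\ref{lem:moves}). A single extremal choice then gives existence, monotonicity, and the exact form of an optimal trajectory (Lemma~\ref{lem:structure}). The theorem follows (Theorem~\ref{thm:main}), with optimality among all randomized and history-dependent policies.

\paragraph{Fewer assumptions.}
The proof never uses that demand increases with satisfaction. In addition, the runtime analysis in~\cite{CHVZ} treats the distances between breakpoints as constants. We need this only for neighboring breakpoints, and not at all if floors and integer powers have unit cost.

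\subsection{Related work}

\paragraph{Content selection and retention.}
The model, the use of a state-dependent discount factor, and the recurrence in Algorithm~\ref{alg:dp} are due to~\cite{CHVZ}, whose proof is the only earlier one we know. Our lowering step is a form of the exchange argument in their Lemma~3.2. We use none of their results without proof. Earlier, Aflaki and Popescu~\cite{AP} studied convergence to a steady state in a related model, where retention depends on past service.

\paragraph{One-dimensional dynamic optimization.}
Rewriting an objective that is linear in the control as a function of the state alone is a classical device; see Spence and Starrett~\cite{SS}. Kamihigashi and Roy~\cite{KR} study a growth model with linear utility, discontinuous technology, and a constant discount factor, and show that optimal paths are strictly monotone until they reach a steady state. Hartl~\cite{Hartl} proves monotonicity in continuous time by splicing a trajectory at a state that it visits twice.

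The fact that a discounted payoff lies between the payoffs from repeating a prefix forever and from deleting it is also standard. It is part of the ``fairly mixing'' condition of Gimbert and Zielonka~\cite{GZ}. Such arguments usually remove a cycle, whereas our trajectories may oscillate without ever revisiting a state. What we add is that, after summation by parts, the same fact applies to a \emph{single state}, and that deleting a state is feasible at every turning point.

\section{Modeling Content Selection in Linear Settings}

We first recall the linear setting of~\cite{CHVZ}.
\begin{enumerate}
\item The user starts in state $0$ and interacts with the app at timestep $1$.
\item At each interaction, the app picks content $i\in[-K_1,K_2]$, earns $C_R+i$, and adds $C_E-i$ to the state. Here $K_1,K_2>0$, $C_R\ge0$, and $0\le C_E<K_2$. Between interactions, the state is frozen and nothing is earned.
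\item A user whose state is $y$ at the end of a timestep interacts at the next one with probability $f(y)$ if they have just interacted, and with probability $(1-c)f(y)$ otherwise. The constant $c\in[0,1]$ is the friction.
\end{enumerate}
The demand function $f:\mathbb R\to[0,1]$ has \emph{complexity $k$}: it is a right-continuous step function whose set $D$ of discontinuities has at most $k$ points. We write $\ell(y)$ for the largest point of $D\cup\{-\infty\}$ that is at most $y$. Thus $f(z)=f(y)$ whenever $\ell(y)\le z\le y$.

\paragraph{Policies.}
A policy $\pi$ may randomize and may depend on the whole history. It is \emph{simple} if its choice is a function of the current state. Its payoff $J(\pi)$ is its expected total revenue, with timestep $s$ weighted by $\gamma^{s-1}$ for a fixed $\gamma\in(0,1)$.

\paragraph{Trajectories.}
Put $a=K_2-C_E>0$, $b=K_1+C_E>0$, and $C=C_R+C_E$. Picking content in state $x$ amounts to picking the next state $y\in[x-a,x+b]$, for a revenue of $C+x-y$. A \emph{trajectory} is a sequence $\mathbf x=(x_0,x_1,\dots)$ with
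\[
x_0=0,\qquad -a\le x_t-x_{t-1}\le b\quad\text{for all }t\ge1 .
\]
Here $x_t$ is the state after the $t$-th interaction. A step of $-a$ or $+b$ is called \emph{full}.

\subsection{From Adaptive Policies to Fixed Trajectories}

Suppose an interaction leaves the user in state $y$, and let $p=f(y)$ and $q=(1-c)p$. The wait until the next interaction equals $1$ with probability $\mu_y(1)=p$, equals $w\ge2$ with probability $\mu_y(w)=(1-p)(1-q)^{w-2}q$, and is infinite otherwise. The expected discount over this wait is
\[
\beta(y)=\sum_{w\ge1}\gamma^w\mu_y(w)=\gamma p+\frac{\gamma^2(1-p)q}{1-\gamma(1-q)}\in[0,\gamma].
\]
This is $\gamma\tilde f(y)$ in the notation of~\cite{CHVZ}, and it depends on $y$ only through $f(y)$. For any sequence $\mathbf x$ that starts at $0$ and has bounded increments, define
\begin{equation}\label{eq:P}
P(\mathbf x)=\sum_{t\ge1}\Gamma_{t-1}\,(C+x_{t-1}-x_t),
\qquad \Gamma_t=\prod_{s=1}^{t}\beta(x_s)\le\gamma^t .
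\end{equation}

\begin{lemma}\label{lem:reduction}
For every policy $\pi$ there is a random trajectory $\mathbf X$ with $J(\pi)=\mathbb E[P(\mathbf X)]$. If $\pi$ follows a fixed trajectory $\mathbf x$ regardless of the waits, then $J(\pi)=P(\mathbf x)$.
\end{lemma}

\begin{proof}
Define a distribution $\nu_y$ on the positive integers by $\gamma^w\mu_y(w)=\beta(y)\nu_y(w)$, taking $\nu_y(1)=1$ if $\beta(y)=0$. Run $\pi$ against a user whose waits are drawn from $\nu$ in place of $\mu$. This user always returns, so $\pi$ produces a random trajectory $\mathbf X$.

For the real user, the $t$-th revenue is weighted by $\gamma^{w_1}\cdots\gamma^{w_{t-1}}$, where $w_1,w_2,\dots$ are the waits. In its expectation, replace each factor $\gamma^{w_s}\mu_{x_s}(w_s)$ by $\beta(x_s)\nu_{x_s}(w_s)$. The result is the expectation of the $t$-th term of $P(\mathbf X)$. These terms are uniformly $O(\gamma^t)$, so we may sum over $t$. If $\pi$ follows $\mathbf x$, then $\mathbf X=\mathbf x$.
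\end{proof}

It therefore suffices to maximize $P$ over trajectories.

\section{Optimal Trajectories by Stopping and Skipping}\label{sec:optimal}

We now reduce the search to a finite family of trajectories.

\paragraph{Canonical trajectories.}
The \emph{leg} from $d$ to $d'$ is the following sequence of steps.
\begin{itemize}
\item If $d'<d$, take full steps down, shortening the \emph{last} one if needed to land on $d'$. If $d'=-\infty$, take full steps down forever.
\item If $d'>d$, take full steps up, shortening the \emph{first} one if needed to land on $d'$.
\end{itemize}
A trajectory is \emph{canonical} if it follows legs $0=d_0\to d_1\to\dots\to d_m$ and then, if $d_m$ is finite, stays at $d_m$. Here $m\ge0$, the sequence $d_0,\dots,d_m$ is strictly monotone, and $d_1,\dots,d_m\in D\cup\{-\infty\}$. There are finitely many canonical trajectories. In each of them the current state determines the next, so each is realized by a simple policy.

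\begin{lemma}\label{lem:structure}
Some canonical trajectory with limit in $D\cup\{-\infty\}$ maximizes $P$ over all trajectories.
\end{lemma}

The proof uses two elementary properties of $P$.

\begin{lemma}\label{lem:moves}
Let $\mathbf x$ and $\mathbf z$ start at $0$ and have bounded increments.
\begin{enumerate}
\item \emph{(Lowering.)} If $\ell(x_t)\le z_t\le x_t$ for all $t$, then $P(\mathbf z)\ge P(\mathbf x)$.
\item \emph{(Stop or skip.)} For every $t\ge1$,
\[
P(\mathbf x)=\bigl(1-\beta(x_t)\bigr)\,
P(\underbrace{x_0,\dots,x_{t-1},x_t,x_t,\dots}_{\text{stop at }x_t})
+\beta(x_t)\,
P(\underbrace{x_0,\dots,x_{t-1},x_{t+1},x_{t+2},\dots}_{\text{skip }x_t}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x_0=0$, we have $\sum_{t\ge1}\Gamma_{t-1}x_{t-1}=\sum_{t\ge1}\Gamma_{t-1}\beta(x_t)x_t$, and both series converge absolutely. Substituting this into~\eqref{eq:P} gives
\begin{equation}\label{eq:average}
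P(\mathbf x)=\sum_{t\ge1}\Gamma_{t-1}\bigl(1-\beta(x_t)\bigr)\,u(x_t),
\qquad\text{where } u(y)=\frac{C}{1-\beta(y)}-y .
\end{equation}
Lowering leaves every $\beta(x_t)$ unchanged and can only increase $u(x_t)$, which proves the first claim.

For the second claim, the three sequences share the first $t-1$ terms of~\eqref{eq:average}. The remaining terms sum to $\Gamma_{t-1}u(x_t)$ if we stop, by the geometric series. Call their sum $W$ if we skip. For $\mathbf x$ itself, they sum to $(1-\beta(x_t))\Gamma_{t-1}u(x_t)+\beta(x_t)W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Say that a trajectory \emph{halts by $n$} if it is constant from index $n$ on. Stopping any trajectory at index $n$ changes its payoff by $O(\gamma^n)$, and there are finitely many canonical trajectories. So it is enough to take a trajectory $\mathbf x$ that halts and find a canonical one, with limit in $D\cup\{-\infty\}$, whose payoff is at least $P(\mathbf x)$.

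\emph{Choose shortest, then lowest.}
Let $n\ge0$ be least such that some trajectory $\mathbf y$ halts by $n$ and has $P(\mathbf y)\ge P(\mathbf x)$. The trajectories $\mathbf z$ that halt by $n$ and satisfy $\ell(y_t)\le z_t\le y_t$ for all $t$ form a nonempty compact subset of $\mathbb R^n$. Choose one that minimizes $z_1+\dots+z_n$. By lowering, $P(\mathbf z)\ge P(\mathbf x)$.

\emph{A shortest trajectory does not turn.}
Suppose that $(z_t-z_{t-1})(z_{t+1}-z_t)\le0$ for some $1\le t<n$. Then the sum of these two steps lies in $[-a,b]$, so skipping $z_t$ gives a trajectory. So does stopping at $z_t$. Both halt by $n-1$, and by Lemma~\ref{lem:moves} one of them has payoff at least $P(\mathbf z)$. This contradicts the choice of $n$. That choice also gives $z_n\ne z_{n-1}$ if $n\ge1$. Hence $z_0,\dots,z_n$ is strictly monotone.

\emph{A lowest trajectory is made of legs.}
Let $1\le t\le n$ and $z_t\notin D$, so that $z_t>\ell(y_t)$. Only a bound on step size can prevent us from decreasing $z_t$ slightly (together with the constant tail, if $t=n$). Therefore
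\begin{equation}\label{eq:tight}
z_t=z_{t-1}-a,\qquad\text{or}\qquad t<n\ \text{ and }\ z_{t+1}=z_t+b .
\end{equation}
Cut $z_0,\dots,z_n$ at its visits to $D$.
\begin{itemize}
\item Suppose $n\ge1$ and the sequence increases. By~\eqref{eq:tight}, $z_n\in D$, and in each piece all steps but the first are full. So $\mathbf z$ is canonical.
\item Otherwise,~\eqref{eq:tight} says that each of the $n$ steps either lands in $D$ or is a full step down. If $z_n\in D$, then $\mathbf z$ is canonical. If not, complete the last leg by resetting $z_t=\max\{z_{t-1}-a,\ \ell(z_n)\}$ for $t=n+1,n+2,\dots$. The result is canonical with limit $\ell(z_n)$, and by lowering its payoff is no smaller.\qedhere
\end{itemize}
\end{proof}

\subsection{Computing the Best Canonical Trajectory}

Call the points of $D\cup\{0\}$ \emph{anchors}. For an anchor $d$, let $N(d)$ be the set of possible ends of the next leg. It contains the points of $D\cup\{-\infty\}$ below $d$ if $d\le0$, and the points of $D$ above $d$ if $d\ge0$.

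The \emph{summary} $(v,g)$ of a sequence of steps consists of its discounted revenue $v$, computed as in~\eqref{eq:P}, and the product $g$ of $\beta$ over the states where the steps land. Concatenating sequences with summaries $(v,g)$ and $(v',g')$ gives the summary $(v+gv',\,gg')$.

\begin{algorithm}[ht]
\caption{The dynamic program of~\cite{CHVZ}.}\label{alg:dp}
\begin{algorithmic}[1]
\State Compute the summary $(v_{d,d'},g_{d,d'})$ of the leg $d\to d'$ for every anchor $d$ and every $d'\in N(d)$;\label{line:legs}
\State Set $V[-\infty]=0$;
\For{each anchor $d$, in order of decreasing $|d|$}
\State Let $V[d]$ be the largest of $\frac{C}{1-\beta(d)}$ (stay at $d$) and $v_{d,d'}+g_{d,d'}V[d']$ for $d'\in N(d)$ (go to $d'$);
\State Record a choice that attains $V[d]$;
\EndFor
\State \Return the list of legs obtained by following the recorded choices from $0$;
\end{algorithmic}
\end{algorithm}

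Algorithm~\ref{alg:dp} is Algorithm~1 of~\cite{CHVZ}, with its two loops merged and its output stored as a list of legs.\footnote{Legs are what their subroutine $\mathrm{GetPayoff}(x,x^*,f)$ is meant to return. Its pseudocode has two misprints that can make it miss $x^*$. With $K=K_1=K_2$, a descent takes $\lceil|x^*-x|/(K-C_E)\rceil$ steps, and the content that raises the state by $\delta$ is $C_E-\delta$.} As in their analysis, we count arithmetic operations on reals and treat the distance between neighboring anchors, measured in full steps, as a constant.

\begin{theorem}\label{thm:main}
For every linear instance whose demand function has complexity $k$, Algorithm~\ref{alg:dp} runs in $O(k^2)$ time and returns a simple policy that is optimal among all policies. If floors and integer powers have unit cost, the time bound holds for any spacing of the anchors.
\end{theorem}

\begin{proof}
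On reaching an anchor $d$ at the end of a leg, or at the start, a canonical trajectory either stays forever or takes a leg to some $d'\in N(d)$. Since $|d'|>|d|$, induction shows that $V[d]$ is the best payoff of such a continuation. The algorithm therefore returns a best canonical trajectory. By Lemmas~\ref{lem:reduction} and~\ref{lem:structure}, the simple policy that follows it is optimal.

Apart from line~\ref{line:legs}, the algorithm takes $O(k^2)$ time. If each leg is charged $O(1)$, as it is in~\cite{CHVZ}, we are done. To justify this charge even for distant anchors, we let the legs share their work.

Fix an anchor $d\le0$, list the descending legs \emph{from} $d$ from shortest to longest, and remove the last step of each finite one. What remains are nested initial segments of $d,\,d-a,\,d-2a,\dots$. Likewise, fix an anchor $d'>0$, list the ascending legs \emph{into} $d'$, and remove the first step of each. What remains are nested final segments of $\dots,\,d'-2b,\,d'-b,\,d'$.

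In either list, each segment extends the previous one (initially empty) by a run of full steps. All but at most two of these land in a single open interval between neighboring anchors, or below the lowest anchor. There $\beta$ has a constant value $\lambda$, and $m$ such steps have the summary
\[
\Bigl(r\,\frac{1-\lambda^m}{1-\lambda},\ \lambda^m\Bigr),
\]
where $r=C+a$ for a descent, $r=C-b$ for an ascent, and $\lambda^\infty=0$. Finding $m$ and $\lambda^m$ takes $O(1)$ time under either cost convention. We then obtain the summary of the segment from the previous one by $O(1)$ concatenations, and that of the leg by one more. Keeping the value of $\beta$ at the moving end of the segment avoids any search in $D$. There are $O(k^2)$ legs, so line~\ref{line:legs} takes $O(k^2)$ time.
\end{proof}

\section{Discussion}

Beyond the linearity of revenue, the proof used only two features of the model. The allowed steps form an interval around $0$, and the effective discount factor is a right-continuous step function with values in $[0,\gamma]$. Friction enters only through the values of that function, and the order of those values plays no role.

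Appendix~\ref{app:more} recovers the convergence guarantees of~\cite{CHVZ}. It also shows where the method ends: the weights in the stop-or-skip identity depend on the user, and monotonicity can fail when one policy must serve several users. We do not address the separate results of~\cite{CHVZ} on online learning and demand elasticity.

\appendix
\section{Additional Results for Section~\ref{sec:optimal}}\label{app:more}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Speed of Convergence}

The following corresponds to Lemma~3.1 of~\cite{CHVZ}, where states are indexed from $1$ rather than $0$.

\begin{corollary}
Some optimal simple policy has a monotone trajectory with limit $x_\infty\in D\cup\{-\infty\}$ and the following properties.
\begin{itemize}
\item If $x_\infty=-\infty$, it shows the content $K_2$ from some interaction on.
\item If $x_\infty\in D$ and some trajectory reaches $x_\infty$ in $n$ steps, then $x_{n+k}=x_\infty$. If also $n=1$, then $x_1=x_\infty$.
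\end{itemize}
\end{corollary}

\begin{proof}
Among the maximizers described in Lemma~\ref{lem:structure}, take one with the fewest legs. The first property holds by the definition of a leg. If $x_\infty\in D$, there are at most $k$ legs, and hence at most $k$ shortened steps. By monotonicity there are at most $n$ full steps.

If $n=1$, then every leg is a single step. If there were two or more legs, stopping at $x_1$ and skipping $x_1$ would both give canonical trajectories with limit in $D$ and fewer legs. One of them would be optimal by Lemma~\ref{lem:moves}, a contradiction.
\end{proof}

The statement in~\cite{CHVZ} says ``always'' in the first property, but its proof establishes only the eventual form above, and the distinction matters. Take $K_1=K_2=1$, $C_R=C_E=0$, $\gamma=0.9$, and $c=1$, so that $\beta=0.9f$. Let $f=1$ on $[-0.9,\infty)$ and $f=1/9$ below. Always showing $K_2$ earns $10/9$, and a monotone trajectory with limit $-0.9$ earns at most $0.9$. The legs $0\to-0.9\to-\infty$ earn $1.9$.

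\subsection{One Policy for Several Users}

Appendix~B of~\cite{CHVZ} also asserts monotonicity when the objective is a sum over several users. That extension is false.

\begin{example}
Take $K_1=K_2=1$, $C_E=0$, $C_R=18$, $\gamma=0.9$, and $c=1$. The first user has demand $1/9$ on $[1,\infty)$, the second has demand $1$ on $[0,\infty)$, and both have demand $0$ elsewhere. By~\eqref{eq:average}, each user's payoff is a weighted average of that user's function $u$. The total payoff of a monotone trajectory is therefore at most $19+19$ if $x_1<0$, at most $18+180$ if $0\le x_1<1$, and at most $19+179$ if $x_1=1$. The simple policy with trajectory $0,1,0,1,\dots$ does better, earning
\[
(17+0.1\cdot19)+\frac{17+0.9\cdot19}{1-0.81}>198.3 .
\]
\end{example}

\end{document}
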